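\documentclass[11pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\rd}{\mathrm d}
\newcommand{\m}{\mathfrak m}
\newcommand{\mb}{\overline{\mathfrak m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\hY}{\widehat Y}

\begin{document}

\title[Implicit sparse regularization in the rescaled CBO]{Implicit sparse regularization in the rescaled Consensus--Based Optimization}
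\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the rescaled Consensus--Based Optimization (CBO) algorithm selects sparse minimizers, although it contains no sparsity penalty. We treat the time--discrete scheme with $N$ particles, arbitrary initial positions, a fixed time step and a sufficiently small noise strength. Suppose that the objective has restricted quadratic growth of order $s$ around a $k$--sparse minimizer, that the rescaling $\kappa$ is below a dimension--free threshold, and that $\log N$ lies between $k$ times a logarithm and a multiple of $s$. Then, with high probability, the consensus point approaches this minimizer up to an error set by the noise floor and the temperature, however many dense minimizers there are. Neither convexity nor continuity is needed. For convex objectives with restricted strong convexity and smoothness, every $\kappa\in(0,1)$ is allowed, and polynomially many evaluations give an approximate minimizer whose $\ell^1$ norm is at most $O(\sqrt{\log N})$ times that of any minimizer. These bounds persist in the infinite--time limit. At zero temperature, we prove a lower bound on $\log N$ of matching order for fixed $\kappa$. Finally, for least squares with a unique sparsest solution, the consensus point of the mean--field equilibrium tends to that solution as the temperature and then the noise floor vanish.
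\end{abstract}

\maketitle

\section{Introduction}

Consensus--Based Optimization (CBO) \cite{PTTM,CCTT} minimizes a function $f:\RR^d\to\RR$ from its values alone. A swarm of particles is attracted to a weighted average of its own positions, and each particle receives a noise that grows with its distance from this average. Huang, Kouhkouh and Sun \cite{HKS} studied the long--time behavior of a \textit{rescaled} version, proposed in \cite{HK}, whose mean--field form is
\begin{equation}\label{mf}
\begin{aligned}
&\rd X_t=-\lambda\big(X_t-\kappa\,\m_\alpha(\rho_t)\big)\,\rd t+\sigma\Big(\delta I_d+D\big(X_t-\kappa\,\m_\alpha(\rho_t)\big)\Big)\,\rd B_t,\\
&\rho_t=\operatorname{Law}(X_t),\qquad \m_\alpha(\rho)=\frac{\int x\,e^{-\alpha f(x)}\rho(\rd x)}{\int e^{-\alpha f(x)}\rho(\rd x)}.
\end{aligned}
\end{equation}
Here $D(z)=\operatorname{diag}(|z_1|,\dots,|z_d|)$ is the anisotropic diffusion of \cite{CJLZ}, $\kappa\in(0,1)$ is the rescaling, and $\delta>0$ is a noise floor.

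One aim of \cite{HKS} is to cover objectives whose set of minimizers $\cM$ is not discrete. This is the usual situation in underdetermined inverse problems and in overparametrized learning. In such problems it is not enough to reach $\cM$, because most points of $\cM$ fit the data without resembling the signal. One needs to know \textit{which} minimizer the algorithm returns.

The parameters $\kappa$ and $\delta$ were introduced to prevent premature collapse and to make the invariant measure unique. We show that, together with the anisotropic noise, they also decide this choice in favor of sparse vectors.

\subsection{The selection problem in the literature}

Most global convergence theorems for CBO assume a unique minimizer. This is true of the finite--horizon theory \cite{FKR} and of the recent long--time results with non--degenerate noise \cite{BDP,FHKM}. Improved dependence on the dimension has been obtained for separable objectives \cite{BRV,FR}. The variants in \cite{BRW,FS} are designed to find several minimizers, and not to prefer one of them. Where CBO has been used for sparse recovery, sparsity has been built in through a penalty or a mirror map \cite{Riedl,BHKR}.

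For \eqref{mf}, it is asserted in \cite{HKS} that $\operatorname{dist}(\m_\alpha(\rho_t),\cM)\to0$ as $t\to\infty$ and then $\alpha\to\infty$. This requires further hypotheses: if $f(x)=(|x|-1)^2$ on $\RR$ and $\rho_0$ is symmetric, then $\m_\alpha(\rho_t)=0$ for all $t$ and $\alpha$. Also, the smallness condition on $\kappa$ in \cite{HKS} involves a Lipschitz constant of $\m_\alpha$, which depends on $\alpha$. We use no result of \cite{HKS}, and our conditions on $\kappa$ do not involve $\alpha$.

For gradient methods, such selection effects are known as \textit{implicit regularization}. The closest precedent is due to HaoChen, Wei, Lee and Ma \cite{HWLM}. They show that state--dependent noise drives stochastic gradient descent to a sparse solution of a quadratically parametrized regression problem. Like them, we exploit a concave potential. The link between weight decay and norm constraints appears in relaxed greedy algorithms \cite{BCDD} and in \cite{XL}. We take restricted convexity conditions from \cite{ANW} and a sampling argument from Maurey \cite{Pisier}. The use of heavy--tailed product laws as sparsity priors in exponential weighting is developed in \cite{DT}. To our knowledge, no implicit bias toward sparsity has been proved for a CBO method.

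\subsection{Motivation and the implemented scheme}

We study the Euler--Maruyama particle scheme used in the experiments of \cite{HKS}. With $h=\lambda\Delta t\in(0,1)$ and $\beta=\sigma\sqrt{\Delta t}>0$, it reads
\begin{equation}\label{scheme}
X^i_{n+1}=X^i_n-h\,(X^i_n-\kappa\,\m_n)+\beta\big(\delta I_d+D(X^i_n-\kappa\,\m_n)\big)\,\xi^i_{n+1},\qquad i=1,\dots,N.
\end{equation}
The $\xi^i_n$ are independent standard Gaussian vectors, $N\ge2$, and
\[
\m_n=\sum_{i=1}^Nw^i_nX^i_n,\qquad w^i_n=\frac{e^{-\alpha f(X^i_n)}}{\sum_le^{-\alpha f(X^l_n)}}.
\]
We allow $\alpha=\infty$, in which case all the weight goes to the best particle of smallest index. The function $f$ is Borel. The initial positions are deterministic and arbitrary, and we set $R=\max_i|X^i_0|_1$.

The mechanism is as follows. The swarm is centered at $\kappa\m_n$, so the consensus point can rest at $x$ only if some particle is displaced from the center by $(1-\kappa)x$. Multiplicative noise makes a large displacement in one coordinate only polynomially unlikely. Since the coordinates receive independent noises, $N$ particles can afford such a displacement in only about $\log N$ coordinates at once. A sparse minimizer can therefore be held, while a dense one is lost. When $\kappa$ is close to $1$, the coordinates can take turns, and the $\ell^1$ norm replaces the size of the support.

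\subsection{Highlights}

In the first three items, $h$ is fixed and $\beta$ is small. The constants do not depend on $d$, $\alpha$, $\delta$ or the initial positions.

\begin{itemize}
\item \textbf{Selection of the sparsest minimizer.} Let $f$ have restricted quadratic growth of order $s$ (Assumption \ref{asA}) around a minimizer $x_*$ with $k$ nonzero entries. If $\kappa$ is small, $\alpha$ is large, and
\[
k\log\big(2d+|x_*|_1/\delta\big)\lesssim\log N\lesssim s,
\]
then $|\m_n-x_*|\lesssim d\delta$ with high probability after $O(\log^2N+\log(1+R/\delta))$ steps, and also in the limit $n\to\infty$. The set $\cM$ may be curved or disconnected, or have interior points. The whole swarm may start at another global minimizer (Corollary \ref{cor:sparse}).

\item \textbf{An $\ell^1$ bias at polynomial cost.} Let $f$ be convex, with restricted strong convexity and smoothness of order $s\gtrsim\log N$ (Assumption \ref{asB}), and let $x_*\ne0$ be any minimizer. For suitable $\delta$, large $\alpha$, and $N$ polynomial in $d/(1-\kappa)$, we obtain with high probability
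\[
f(\m_n)-\min f\lesssim(1-\kappa)|x_*|_1^2,\qquad|\m_n|_1\lesssim\sqrt{\log N}\,|x_*|_1.
\]
In particular, a $k$--sparse vector is recovered to any fixed relative accuracy from $O(k\log^2d)$ Gaussian measurements, at a cost polynomial in $d$ whose exponent is independent of $k$ (Corollary \ref{cor:poly}). Both results follow from Theorem \ref{thm:main}, which also covers approximately sparse and approximate minimizers.

\item \textbf{Sparsity is necessary.} Let $\alpha=\infty$ and let $f$ be arbitrary. Keeping the consensus point within $\ell^1$ distance $\eta\ge d\delta$ of a point $x$ for a sufficiently long time requires
\[
N\gtrsim\prod_{j=1}^d\big(1+c(1-\kappa)|x_j|/\eta\big)
\]
(Theorem \ref{thm:lower}).

\item \textbf{The mean--field equilibrium.} For $f(x)=|Ax-y|^2$ with $A$ of full row rank, \eqref{mf} has exactly one invariant measure $\rho^\alpha_*$ with finite mean, for all values of the parameters. If $Ax=y$ has a unique sparsest solution $x_*$, then $\lim_{\delta\to0}\lim_{\alpha\to\infty}\m_\alpha(\rho^\alpha_*)=x_*$ (Theorem \ref{thm:mf}).
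\end{itemize}

\subsection{Strategy and organization}

The proof of the main theorem works directly with the particles and has three steps.

\smallskip
\underline{\textit{Step 1.}} (Section \ref{sec:useful}.) We describe the swarm independently of $f$. With high probability, every displacement from its center is nearly sparse (Lemma \ref{lem:sparse}), and any prescribed sparse displacement is nearly attained (Lemma \ref{lem:explore}). The second fact plays the role that Harnack's inequality plays in \cite{HKS}.

\smallskip
\underline{\textit{Step 2.}} (Section \ref{sec:contraction}.) Whenever both facts hold, an energy contracts (Lemmas \ref{lem:A} and \ref{lem:B}).

\smallskip
\underline{\textit{Step 3.}} (Section \ref{sec:convergence}.) The remaining steps are too rare to undo this contraction, even on an infinite horizon. This gives an invariant law and the convergence theorem.

\smallskip
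Section \ref{sec:convergence} also contains the lower bound. Section \ref{sec:invariant} treats the mean--field equilibrium, and Section \ref{sec:conclusion} concludes.

\section{Useful estimates}\label{sec:useful}

We write $|z|$ for the Euclidean norm, $|z|_1$ for the $\ell^1$ norm, and $|z|_0$ for the number of nonzero entries. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere, and $\odot$ is the coordinatewise product. For $k\geq 0$ and $s\ge1$, set
\[
\tau_k(z)=\min_{|a|_0\le k}|z-a|_1,\qquad\|z\|_s^2=|z|^2+\frac{|z|_1^2}s,\qquad[z]_s=|z|^2-\frac{|z|_1^2}s.
\]
We often drop the index $s$. The norm $\|\cdot\|$ is monotone in the absolute values of the coordinates, and $\|z\|^2\le2\min\{|z|_1^2,\,d|z|^2\}$. For a standard Gaussian vector $\xi$ we have $\EE|\xi_j\xi_l|\le1$, and hence
\begin{equation}\label{gauss}
\EE\|z\odot\xi\|^2\le\|z\|^2.
\end{equation}

We use one of the following two assumptions, with $0<\mu\le L$.

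\begin{assum}[Restricted quadratic growth]\label{asA}
There are $x_*\in\RR^d$ and $\nu\ge0$ such that
\[
\mu[z]_s-\nu\le f(x_*+z)-f(x_*)\le L\|z\|_s^2+\nu\qquad\forall\,z\in\RR^d.
\]
\end{assum}

\begin{assum}[Restricted strong convexity and smoothness]\label{asB}
The function $f$ is convex and differentiable, $\underline f:=\inf f>-\infty$, and
\[
\mu[z]_s\le f(x+z)-f(x)-\nabla f(x)\cdot z\le L\|z\|_s^2\qquad\forall\,x,z\in\RR^d.
\]
\end{assum}

Both assumptions remain true when $s$ is decreased. Neither forces any growth in a dense direction, since $[z]_s\le0$ when $|z|_1\ge\sqrt s\,|z|$. The tolerance $\nu$ allows bounded perturbations of $f$; the statements in the abstract and the introduction refer to $\nu=0$.

\begin{remark}\label{rem:examples}
Here are two families of examples.

(a) Let $A\in\RR^{p\times d}$, $d\ge2$, have independent $\mathcal N(0,1/p)$ entries. There are absolute constants $c,c'>0$ such that, with probability at least $1-c'e^{-cp}$,
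\[
\tfrac12[z]_s\le|Az|^2\le2\|z\|_s^2\quad\forall\,z\in\RR^d,\qquad s=cp/\log d,
\]
provided $s\ge1$; see \cite{RWY,ANW}. On this event $|Ax-y|^2$ satisfies Assumption \ref{asB}. Any Borel function between two positive multiples of $|A(x-x_*)|^2$ satisfies Assumption \ref{asA}, for instance the Rastrigin function evaluated at $A(x-x_*)$.

(b) Let $\cM\ni x_*$ be any closed set such that $|z|_1\ge2\sqrt s\,|z|$ on $\cM-x_*$. Then $f(x)=\min_{x'\in\cM}\|x-x'\|_s^2$ has $\cM$ as its set of minimizers, and satisfies Assumption \ref{asA} with $\mu=1/4$, $L=1$, $\nu=0$. Indeed, $|z|-|z|_1/(2\sqrt s)$ is $\sqrt2$--Lipschitz for $\|\cdot\|_s$ and nonpositive on $\cM-x_*$, so it is at most $\sqrt{2f(x_*+z)}$.
\end{remark}

Neither assumption is used in the rest of this section. At step $n$ we write $\langle\phi\rangle=\sum_iw^i_n\phi^i$. For finite $\alpha$ we have $\alpha(f(X^i_n)-\min_lf(X^l_n))\le-\log w^i_n$, and the entropy of the weights is at most $\log N$. Thus, for all $\alpha\in(0,\infty]$,
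\begin{equation}\label{laplace}
\langle f(X_n)\rangle\le\min_if(X^i_n)+\alpha^{-1}\log N.
\end{equation}

For the scheme \eqref{scheme} we always assume $\beta\le h/8$. We put
\[
\eps=1-\kappa,\qquad r_1=1-h/2,\qquad r=1-h/4,\qquad\text{so that}\quad(1-h+2\beta)/r_1\le r.
\]
Define the running average of the consensus points, and the displacements, by
\[
\mb_0=0,\qquad\mb_{n+1}=(1-h)\mb_n+h\,\m_n,\qquad Y^i_n=X^i_n-\kappa\,\mb_n.
\]
Let $u^i_{n,j}=\delta+|X^i_{n,j}-\kappa\m_{n,j}|$ and $b_{n,j}=\delta+|\m_{n,j}-\mb_{n,j}|$. Then \eqref{scheme} gives
\begin{equation}\label{Y}
Y^i_{n+1}=(1-h)Y^i_n+\beta\,u^i_n\odot\xi^i_{n+1},\qquad u^i_{n,j}\le|Y^i_{n,j}|+b_{n,j}.
\end{equation}
The motion of the consensus point thus feeds the spread of the swarm. We normalize this effect away by setting
\[
\theta_0=\delta+\beta^{-1}\max_i\|X^i_0\|,\qquad\theta_{n+1}^2=r_1^2\theta_n^2+\|b_n\|^2,\qquad\hY^i_n=Y^i_n/\theta_n.
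\]
Let $\cF_n$ be generated by the noise up to step $n$. Then $\theta_{n+1}$ is $\cF_n$--measurable, and
\begin{equation}\label{theta}
\theta_{n+1}\ge\max\{r_1\theta_n,\|b_n\|\},\qquad\theta_{n+1}^2\le(1-\tfrac h2)\theta_n^2+2\|\m_n-\mb_n\|^2+4d^2\delta^2.
\end{equation}

\begin{lemma}\label{lem:sparse}
For all $i$, $n$ and $t\ge0$,
\begin{equation}\label{moments}
\EE\|\hY^i_n\|^2\le1,\qquad\EE\prod_{j=1}^d\big(1+t|\hY^i_{n,j}|\big)\le\exp\big(4t\beta\sqrt s/h\big).
\end{equation}
Moreover, for each $n$, with probability at least $1-1/N$,
\begin{equation}\label{allsparse}
\tau_{5\log N}(Y^i_n)\le20\,h^{-1}\beta\sqrt s\,\theta_n\qquad\text{for all }i.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{gauss}, \eqref{Y} and \eqref{theta}, the numbers $a_n=(\EE\|\hY^i_n\|^2)^{1/2}$ satisfy $a_0\le\beta$ and $a_{n+1}\le ra_n+\beta$. Hence $a_n\le4\beta/h\le1$.

Denote the second expectation in \eqref{moments} by $\Phi_n(t)$. Given $\cF_n$, the coordinates of $\hY^i_{n+1}$ are independent, and
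\[
\EE\big[1+t|\hY^i_{n+1,j}|\,\big|\,\cF_n\big]\le1+rt|\hY^i_{n,j}|+\frac{t\beta b_{n,j}}{\theta_{n+1}}\le\big(1+rt|\hY^i_{n,j}|\big)\exp\Big(\frac{t\beta b_{n,j}}{\theta_{n+1}}\Big).
\]
Since $|b_n|_1\le\sqrt s\,\theta_{n+1}$, we get $\Phi_{n+1}(t)\le e^{t\beta\sqrt s}\Phi_n(rt)$. Also $\Phi_0(t)\le e^{t\beta\sqrt s}$. Iteration proves \eqref{moments}.

Take $t=h\log N/(4\beta\sqrt s)$. By Markov's inequality and a union bound, with probability at least $1-1/N$ all $N$ products are at most $N^3$. Because $\log(1+x)\ge\min\{1,x\}\log2$ for $x\ge0$, we then have
\[
\sum_j\min\{1,t|\hY^i_{n,j}|\}\le5\log N\qquad\text{for all }i.
\]
So at most $5\log N$ coordinates of $\hY^i_n$ exceed $1/t$ in absolute value, and the others have $\ell^1$ norm at most $5t^{-1}\log N$.
\end{proof}

The next lemma goes in the opposite direction. The difficulty is that the consensus point may follow a particle and so reduce its noise. We therefore consider all sign patterns of the noise simultaneously, and choose afterwards the one that opposes the motion of the consensus point.

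\begin{lemma}\label{lem:explore}
There is $C_1=C_1(\beta)$ with the following property. Let $k,T\ge1$ and $n>T$ be integers, and let $a\in\RR^d$ satisfy $|a|_0\le2k$ and $|a|_1\le2^T\delta$. Set
\[
n_0=n-T-1,\qquad H=r^{-T/2},\qquad I=\{i:\|\hY^i_{n_0}\|\le H\}.
\]
On the event $\{\#I\ge N/2\}$, with probability at least $1-e^{C_1kT}\sqrt{d/N}$ conditionally on $\cF_{n_0}$, there is a probability vector $(\pi_i)_{i\le N}$ such that
\[
\max_{i:\,\pi_i>0}\|Y^i_n-a\|\le\Big(\frac{8\beta}h+\frac6H\Big)\theta_n,\qquad\Big\|\sum_i\pi_i(Y^i_n-a)\Big\|\le\frac{13}H\,\theta_n.
\]
\end{lemma}

\begin{proof}
Let $S$ be the support of $a$. We work conditionally on $\cF_{n_0}$.

\textit{Step 1. (Weights for a fixed sign pattern.)} Fix signs $\omega_{l,j}\in\{\pm1\}$ for $n_0<l<n$ and $j\in S$. For $n_0<l\le n$, let $E^i_l$ be the event that
\[
\|(u^i_{l-1}\odot\xi^i_l)_{S^c}\|\le2\|(u^i_{l-1})_{S^c}\|
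\]
and that, for every $j\in S$,
\[
\omega_{l,j}\,\beta\xi^i_{l,j}\in[3,4]\quad\text{if }l<n,\qquad\qquad|\beta\xi^i_{n,j}-t^i_j|\le20^{-T}\quad\text{if }l=n.
\]
Here $t^i_j$ is the point of $[-5,5]$ closest to
\begin{equation}\label{target}
\frac{a_j-(1-h)\big(Y^i_{n-1,j}-(1-h)^TY^i_{n_0,j}\big)}{u^i_{n-1,j}}.
\end{equation}
Given $\cF_{l-1}$, the condition on $S^c$ has probability at least $3/4$ by \eqref{gauss}, and is independent of the conditions on $S$. Let $c_\beta\in(0,1)$ be the minimum on $[-6,6]$ of the $\mathcal N(0,\beta^2)$ density. The conditions on $S$ have probability at least $c_\beta^{2k}$ if $l<n$, and at least $(c_\beta20^{-T})^{2k}$ if $l=n$. Consequently the weights
\[
\ell^i_{n_0}=\mathbf 1_{\{i\in I\}},\qquad\ell^i_l=\ell^i_{l-1}\,\frac{\mathbf 1_{E^i_l}}{\PP(E^i_l\mid\cF_{l-1})}
\]
are bounded by $B=e^{C'kT}$, with $C'=C'(\beta)$.

\textit{Step 2. (The coordinates outside $S$.)} Put $W^i_l=(\hY^i_l)_{S^c}$. On $E^i_l$, \eqref{Y} gives $\|W^i_l\|\le r\|W^i_{l-1}\|+2\beta$. Therefore
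\begin{equation}\label{off}
\ell^i_l>0\quad\Longrightarrow\quad\|W^i_l\|\le r^{l-n_0}H+8\beta/h\le2H.
\end{equation}
Let $\Sigma_l=\sum_i\ell^i_l$ and $V_l=\sum_i\ell^i_lW^i_l$. The process $\Sigma_l$ is a martingale. The event $E^i_l$ is invariant under a change of sign of $(\xi^i_l)_{S^c}$, so
\[
V_l=(1-h)\frac{\theta_{l-1}}{\theta_l}V_{l-1}+\Delta_l,\qquad\EE[\Delta_l\mid\cF_{l-1}]=0.
\]
Given $\cF_{l-1}$, the summands of $\Sigma_l$ are independent, and so are those of $V_l$. Adding their variances yields
\[
\EE|\Sigma_l-\Sigma_{l-1}|\le B\sqrt N,\qquad\EE\|\Delta_l\|\le2BH\sqrt{2dN}.
\]
By Markov's inequality, outside an event of probability at most $7(T+1)BH^2\sqrt{d/N}$, we have $\Sigma_n\ge N/4$ and $\sum_l\|\Delta_l\|\le N/H$. In that case $\|V_n\|\le r^TNH+N/H=2N/H$. The vector $\pi_i=\ell^i_n/\Sigma_n$ then satisfies
\begin{equation}\label{offmean}
\Big\|\sum_i\pi_iW^i_n\Big\|\le8/H.
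\end{equation}
There are at most $2^{2kT}$ sign patterns, and $H^2\le2^T$. For a suitable $C_1$, these conclusions thus hold for all patterns simultaneously with the stated probability.

\textit{Step 3. (The coordinates in $S$.)} Now choose a pattern with $\omega_{l,j}(\m_{l-1,j}-\m_{l,j})\ge0$ for all $l$ and $j$. Fix $i$ with $\pi_i>0$, omit this index, and put $Z_l=X_l-\kappa\m_l$. For $j\in S$ and $n_0<l<n$,
\[
Z_{l,j}=(1-h)Z_{l-1,j}+u_{l-1,j}\,\beta\xi_{l,j}+\kappa(\m_{l-1,j}-\m_{l,j}).
\]
Multiplication by $\omega_{l,j}$ shows that $u_{l,j}\ge|Z_{l,j}|\ge2u_{l-1,j}$. It follows that $u_{n-1,j}\ge2^T\delta\ge|a_j|$, and that
\[
\big|Y_{n-1,j}-(1-h)^TY_{n_0,j}\big|\le4\sum_{l=n_0}^{n-2}u_{l,j}\le4u_{n-1,j}.
\]
The number \eqref{target} therefore belongs to $[-5,5]$, and the last step gives
\[
\big|Y_{n,j}-a_j-(1-h)^{T+1}Y_{n_0,j}\big|\le20^{-T}u_{n-1,j}.
\]

It remains to bound $u_{n-1}$. The numbers $y_l=\|(\hY_l)_S\|$ satisfy $y_l\le10y_{l-1}+4$ for $n_0<l<n$, by \eqref{Y} and $r_1\ge1/2$. Hence $y_{n-1}+1\le2\cdot10^TH$, and
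\[
\|(u_{n-1})_S\|\le(2y_{n-1}+1)\theta_n\le4\cdot10^TH\theta_n.
\]
We conclude that $\|(Y_n)_S-a\|\le(r^T+4\cdot2^{-T})H\theta_n\le5\theta_n/H$. Combining this with \eqref{off} and \eqref{offmean} finishes the proof.
\end{proof}

\section{Contraction of the energy}\label{sec:contraction}

We fix $k\in\{1,\dots,d\}$, write $\tau=\tau_k(x_*)$, and consider two cases.

\smallskip
\textbf{Case A.} Assumption \ref{asA} holds, $0<\kappa\le\kappa_0\le1/2$, and
\begin{equation}\label{RA}
\cR=\frac{\tau_k(x_*)^2}k+\nu+d^2\delta^2+\frac{\log N}\alpha.
\end{equation}

\textbf{Case B.} Assumption \ref{asB} holds, $0<\kappa<1$, the point $x_*\in\RR^d$ is arbitrary, and
\begin{equation}\label{RB}
\cR=f(x_*)-\underline f+(1-\kappa)\frac{\tau_k(x_*)^2}k+\frac1{1-\kappa}\Big(d^2\delta^2+\frac{\log N}\alpha\Big).
\end{equation}
In both cases we assume that
\begin{equation}\label{window}
C_0\,k\log\Big(\frac{2d}{1-\kappa}+\frac{|x_*|_1}\delta\Big)\le\log N\le\frac s{C_0}.
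\end{equation}

The letter $C$ denotes constants that depend only on $h,\mu,L$. We shall choose a small $\iota\in(0,1/288]$, and then small thresholds $\kappa_0$ and $\beta_0\le h/8$, all depending only on $h,\mu,L$. Given $\beta\le\beta_0$, the constant $C_0$ is chosen last, as large as needed. In particular $C_0\ge1/\iota$, so we may decrease $s$ and assume in this section that
\[
s=\iota^{-1}\log N\ \ge\ \log N\ \ge\ k.
\]

\subsection{Good steps}

We approximate $x_*$ by sparse vectors using Maurey's argument. Write $x_*=x'+x''$, where $x'$ consists of $k$ entries of largest modulus, so that $|x''|_1=\tau$. Let $U_1,\dots,U_k$ be independent and equal to $\tau\operatorname{sign}(x''_j)\mathbf e_j$ with probability $|x''_j|/\tau$, where $\mathbf e_j$ are the coordinate vectors. If $\tau=0$, take $U_l=0$.

The random vector $\mathbf a=x'+k^{-1}\sum_lU_l$ ranges over a set $\cA$ of at most $d^k$ points. It satisfies $|\mathbf a|_0\le2k$ and $|\mathbf a|_1\le|x_*|_1$, and
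\begin{equation}\label{maurey}
\EE\,\mathbf a=x_*,\qquad\EE\|\mathbf a-x_*\|^2\le\frac{\tau^2}k+\frac{4\tau^2}s\le\frac{5\tau^2}k.
\end{equation}

Let $C_2=2(C_1+3)$ and $T=\lfloor\log N/(C_2k)\rfloor$. Call a step $n$ \textit{good} if $n>T$, if \eqref{allsparse} holds, and if for each $a\in\cA$ there is a probability vector $\pi$ with
\begin{equation}\label{good}
\max_{i:\,\pi_i>0}\|Y^i_n-\eps a\|\le\frac{9\beta}h\,\theta_n,\qquad\Big\|\sum_i\pi_i(Y^i_n-\eps a)\Big\|\le\beta\sqrt\eps\,\theta_n.
\end{equation}
From now on we write
\[
v_n=\mb_n-x_*,\qquad z^i=Y^i_n-\eps x_*,\qquad\text{so that}\quad X^i_n-x_*=\kappa v_n+z^i.
\]

\begin{lemma}\label{lem:good}
Each step $n>T$ is good with probability at least $1-4r^T$. At a good step,
\begin{equation}\label{cone}
\frac{|z^i|_1^2}s\le18\,\iota\,|z^i|^2+C\beta^2\theta_n^2+\frac{3\eps^2\tau^2}k\qquad\text{for all }i.
\end{equation}
\end{lemma}

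\begin{proof}
For large $C_0$, \eqref{window} ensures that $T\ge1$, $2^T\ge\max\{d,|x_*|_1/\delta\}$ and $13r^{T/2}\le\beta\sqrt\eps$. Lemma \ref{lem:explore} therefore applies to each $\eps a$ with $a\in\cA$, and its conclusion implies \eqref{good}. By \eqref{moments} and Markov's inequality, $\PP(\#I<N/2)\le2r^T$. Since $\sqrt N\ge e^{(C_1+3)kT}$, the total failure probability is at most
\[
N^{-1}+2r^T+d^ke^{C_1kT}\sqrt{d/N}\le4r^T.
\]
By \eqref{allsparse}, outside a set of at most $5\log N+k\le6\log N$ coordinates, $z^i$ has $\ell^1$ norm at most $C\beta\sqrt s\,\theta_n+\eps\tau$. On that set its $\ell^1$ norm is at most $\sqrt{6\log N}\,|z^i|$. Squaring the sum gives \eqref{cone}.
\end{proof}

\subsection{Non--convex objectives}

\begin{lemma}\label{lem:A}
In Case A, let $\cE_n=\|v_n\|^2+\frac h8\theta_n^2$. If $\kappa_0$ and $\beta_0$ are small enough, then at every good step
\[
\cE_{n+1}\le(1-\tfrac h4)\cE_n+C\cR,\qquad\|\m_n-x_*\|^2\le C(\cE_n+\cR).
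\]
\end{lemma}

\begin{proof}
Put $y^i=X^i_n-x_*$ and $\cD=\kappa^2\|v_n\|^2+\beta^2\theta_n^2+\cR$. By \eqref{maurey}, some $a\in\cA$ has $\|a-x_*\|^2\le5\tau^2/k$. Since
\[
y^i=\kappa v_n+\eps(a-x_*)+(Y^i_n-\eps a),
\]
\eqref{good} provides a particle with $\|y^i\|^2\le C\cD$. Then \eqref{laplace} and both sides of Assumption \ref{asA} give $\langle[y]\rangle\le C\cD$.

On the other hand, \eqref{cone} and $y^i=\kappa v_n+z^i$ give $|y^i|_1^2/s\le72\iota|y^i|^2+C\cD$ for every $i$. Because $\|y\|^2=[y]+2|y|_1^2/s$ and $\iota\le1/288$, we obtain
\[
\|\m_n-x_*\|^2\le\langle\|y\|^2\rangle\le C\cD\le\tfrac h8\cE_n+C\cR,
\]
where the last inequality holds for small $\kappa_0$ and $\beta_0$.

Finally, $\|v_{n+1}\|^2\le(1-h)\|v_n\|^2+h\|\m_n-x_*\|^2$. Together with \eqref{theta}, this yields
\[
\cE_{n+1}\le(1-\tfrac h2)\cE_n+2\|\m_n-x_*\|^2+d^2\delta^2\le(1-\tfrac h4)\cE_n+C\cR.\qedhere
\]
\end{proof}

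\subsection{Convex objectives}

In Case B, put $F=f-\underline f\ge0$. Applying the lower bound of Assumption \ref{asB} at $x+tz$, with increments $-tz$ and $(1-t)z$, we get
\begin{equation}\label{gap}
(1-t)F(x)+tF(x+z)-F(x+tz)\ge\mu\,t(1-t)[z],\qquad0\le t\le1.
\end{equation}
The upper bound, together with $F(x-z/t)\ge0$, gives for $t>0$
\begin{equation}\label{grad}
\nabla F(x)\cdot z\le tF(x)+t^{-1}L\|z\|^2,\qquad F(x+z)\le2F(x)+2L\|z\|^2.
\end{equation}
Let $F_n=F(\mb_n)$ and $Q_n=\eps|v_n|_1^2/s$. By \eqref{gap} with $t=1/2$, we have $\mu[v_n]\le2F_n+2F(x_*)$. Hence, at every step,
\begin{equation}\label{vbound}
\eps\|v_n\|^2=\eps[v_n]+2Q_n\le C(F_n+Q_n+\cR).
\end{equation}

\begin{lemma}\label{lem:B}
In Case B, let $\cE_n=F_n+Q_n+\iota\theta_n^2$. If $\iota$ and then $\beta_0$ are small enough, then at every good step
\[
\cE_{n+1}\le(1-\tfrac{h\eps}4)\cE_n+C\eps\cR,\qquad F(\m_n)+\eps\|\m_n-x_*\|^2\le C(\cE_n+\cR).
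\]
\end{lemma}

\begin{proof}
Put $\cD=\beta^2\theta_n^2+\eps\cR$. Until $\iota$ is fixed in Step 3, the constants do not depend on it.

\textit{Step 1. (Descent.)} By \eqref{maurey}, Assumption \ref{asB} and convexity, the mean of $F(\kappa\mb_n+\eps\mathbf a)$ over $\mathbf a$ is at most
\[
F(\kappa\mb_n+\eps x_*)+5L\eps^2\tau^2/k\le\kappa F_n+C\eps\cR.
\]
Choose $a\in\cA$ such that $x=\kappa\mb_n+\eps a$ has $F(x)\le\kappa F_n+C\eps\cR$, and note that $X^i_n=x+(Y^i_n-\eps a)$. Average the upper bound of Assumption \ref{asB} with the weights $\pi$ from \eqref{good}. The linear term is controlled by \eqref{grad} with $t=\eps/2$, and we get
\[
\min_iF(X^i_n)\le(1+\eps/2)F(x)+C\beta^2\theta_n^2.
\]
By \eqref{laplace}, it follows that
\begin{equation}\label{descent}
F(\m_n)\le\langle F(X_n)\rangle\le(1-\eps/2)F_n+C\cD.
\end{equation}

Let $g^i=X^i_n-\mb_n=z^i-\eps v_n$, and define
\[
\Gamma=(1-h)F_n+h\langle F(X_n)\rangle-\langle F(\mb_n+hg)\rangle.
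\]
Convexity gives $\Gamma\ge0$, and \eqref{gap} gives $\langle[g]\rangle\le C\Gamma$. Since $\mb_{n+1}=\mb_n+h\langle g\rangle$, Jensen's inequality and \eqref{descent} yield
\begin{equation}\label{Fnext}
F_{n+1}\le(1-h\eps/2)F_n-\Gamma+C\cD.
\end{equation}

\textit{Step 2. (The descent controls the displacements.)} Set $\cG=\Gamma+\eps F_n+\eps Q_n$ and $P=\langle|z|_1^2\rangle/s$. Then
\[
\langle\|g\|^2\rangle=\langle[g]\rangle+2\langle|g|_1^2\rangle/s\le4P+C\cG.
\]
By \eqref{vbound},
\[
\langle|z|^2\rangle\le2\langle|g|^2\rangle+2\eps^2|v_n|^2\le8P+C\cG+C\cD.
\]
Inserting this in \eqref{cone} gives $P\le144\iota P+C\iota\cG+C\cD$. As $\iota\le1/288$, we conclude that
\begin{equation}\label{Pbound}
P\le C\iota\cG+C\cD,\qquad\langle\|g\|^2\rangle\le C\cG+C\cD.
\end{equation}

\textit{Step 3. (Conclusion.)} We have $v_{n+1}=(1-h\eps)v_n+h\eps\,\langle z\rangle/\eps$. By convexity of $|\cdot|_1^2$, and by \eqref{theta},
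\[
Q_{n+1}\le(1-h\eps)Q_n+hP,\qquad\theta_{n+1}^2\le(1-\tfrac h2)\theta_n^2+2\langle\|g\|^2\rangle+4\eps\cR.
\]
Combining these inequalities with \eqref{Fnext} and \eqref{Pbound}, we find
\[
\cE_{n+1}\le\cE_n-\Big(\frac h2-C\iota\Big)\cG-\Big(\frac{h\iota}2-C\beta^2\Big)\theta_n^2+C\eps\cR.
\]
Fix $\iota$ with $C\iota\le h/4$, and then $\beta_0$ with $C\beta_0^2\le h\iota/4$. This proves the first claim. The second follows from the first, from \eqref{descent} and \eqref{vbound}, and from $\|\m_n-\mb_n\|^2\le\theta_{n+1}^2\le\cE_{n+1}/\iota$.
\end{proof}

\subsection{Arbitrary steps}

Let $M_n=\max_i\|\hY^i_n\|$. By \eqref{moments}, $\EE M_n^2\le N$.

\begin{lemma}\label{lem:crude}
In both cases $\cE_0\le CN(1+R/\delta)^2\cR$, and at every step
\[
\eps^2\|v_n\|^2+\theta_n^2\le C(\cE_n+\cR),\qquad\cE_{n+1}\le CN(1+M_n^2)(\cE_n+\cR).
\]
\end{lemma}

\begin{proof}
For large $C_0$ we have $N\ge\beta^{-2}$ and $|x_*|_1^2\le N\delta^2\le N\cR$. This gives the bound on $\cE_0$, with the help of \eqref{grad} in Case B. The first displayed bound is immediate in Case A and follows from \eqref{vbound} in Case B.

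By \eqref{theta} and \eqref{grad}, we have $\cE_{n+1}\le C(\cE_n+\|\m_n-\mb_n\|^2+\cR)$ in both cases. It remains to note that $\|\m_n-\mb_n\|\le M_n\theta_n+\eps\|v_n\|+\|x_*\|$.
\end{proof}

\section{Global convergence and selection}\label{sec:convergence}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Fix $h\in(0,1)$ and $0<\mu\le L$. There are $\kappa_0,\beta_0,C>0$ depending only on $h,\mu,L$, and for each $\beta\in(0,\beta_0]$ there are $c_0,C_0>0$ depending also on $\beta$, such that the following holds.

Let $\delta>0$, $\alpha\in(0,\infty]$ and $k\in\{1,\dots,d\}$, and assume \eqref{window}. Consider either of the following situations.
\begin{itemize}
\item[(A)] Assumption \ref{asA} holds and $0<\kappa\le\kappa_0$. With $\cR$ as in \eqref{RA}, let
\[
\mathcal U=\Big\{x:\ |x-x_*|^2+\frac{|x-x_*|_1^2}{\log N}\le C\cR\Big\}.
\]
\item[(B)] Assumption \ref{asB} holds, $0<\kappa<1$ and $x_*\in\RR^d$. With $\cR$ as in \eqref{RB}, let
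\[
\mathcal U=\Big\{x:\ f(x)-\underline f+(1-\kappa)\Big(|x-x_*|^2+\frac{|x-x_*|_1^2}{\log N}\Big)\le C\cR\Big\}.
\]
\end{itemize}
Set $q=N^{-c_0/k}$ and $n_*=\big\lceil\frac C{1-\kappa}\big(\log^2N+\log(1+R/\delta)\big)\big\rceil$. Then, for all initial positions:
\begin{itemize}
\item[(i)] for every $n\ge n_*$, we have $\PP(\m_l\in\mathcal U\text{ for all }n_*\le l\le n)\ge1-nq$;
\item[(ii)] the Markov chain \eqref{scheme} has a unique invariant probability measure, its law converges to this measure in total variation, and $\lim_{n\to\infty}\PP(\m_n\in\mathcal U)\ge1-q$.
\end{itemize}
\end{theorem}

The constant $C_0$ may be increased without changing $c_0$. Thus $q$ can be made smaller than any fixed power of $(1-\kappa)/(2d)$. The error $\tau_k(x_*)/\sqrt k$ has the same form as in the classical guarantee for basis pursuit \cite{CRT}.

\begin{proof}
We use the setting of Section \ref{sec:contraction}, where $\|z\|^2\ge\iota(|z|^2+|z|_1^2/\log N)$. By Lemmas \ref{lem:A} and \ref{lem:B}, a bound $\cE_n\le C\cR$ at a good step implies $\m_n\in\mathcal U$, if the constant defining $\mathcal U$ is large enough.

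\textit{Step 1. (A scalar recursion.)} Let $\gamma=h\eps/8$. The same lemmas give $C_3=C_3(h,\mu,L)\ge1$ such that $\cE_{n+1}\le(1-2\gamma)\cE_n+\gamma C_3\cR$ at good steps. Put $G_n=\log\max\{1,\cE_n/(C_3\cR)\}$. Using Lemma \ref{lem:crude} at the other steps, we obtain
\begin{equation}\label{queue}
G_{n+1}\le(G_n-\gamma)_++\chi_n,\qquad\chi_n=\mathbf 1_{\{n\text{ not good}\}}\log\big(CN(1+M_n^2)\big).
\end{equation}
We have $\PP(M_n>N)\le1/N\le r^T$ and $\log(1+M_n^2)\le2\log N+M_n^2/N^2$. Hence all $\chi_n$ are integrable, and $\EE\chi_n\le Cr^T\log N$ for $n>T$ by Lemma \ref{lem:good}.

Set $c_0=\log(1/r)/(4C_2)$. Since $\log N\le C_2d(T+1)$ and $T\ge\log N/(2C_2k)$, a large $C_0$ in \eqref{window} ensures
\begin{equation}\label{qbound}
C\eps^{-1}r^T\log N\le r^{T/2}\le q.
\end{equation}

\textit{Step 2. (Proof of (i).)} With probability at least $1-5nr^T\ge1-nq$, we have $M_l\le N$ for all $l\le T$, and all the steps $T+1,\dots,n$ are good. On this event, Lemma \ref{lem:crude} and \eqref{queue} give
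\[
G_{T+1}\le C\big(\log^2N+\log(1+R/\delta)\big).
\]
Afterwards $G_l$ decreases by at least $\gamma$ per step until it vanishes, and then stays at zero. So $G_l=0$ and $\m_l\in\mathcal U$ for $n_*\le l\le n$.

\textit{Step 3. (Proof of (ii).)} Summing \eqref{queue} gives
\[
\gamma\sum_{l<n}\PP(G_l\ge\gamma)\le G_0+\sum_{l<n}\EE\chi_l.
\]
Let $\Omega_l$ be the event that $l$ is good, $G_l<\gamma$ and $M_l\le N$. By \eqref{qbound},
\begin{equation}\label{cesaro}
\liminf_{n\to\infty}\frac1n\sum_{l<n}\PP(\Omega_l)\ge1-q>0.
\end{equation}
On $\Omega_l$ we have $\m_l\in\mathcal U$. By Lemma \ref{lem:crude}, on $\Omega_l$ the configuration $(X^i_l)_i$ also lies in a fixed ball $K\subset\RR^{Nd}$, which we enlarge to contain the initial configuration.

The transition laws of the chain are Gaussian with covariance at least $\beta^2\delta^2I_{Nd}$. Their means and covariances are bounded on $K$, because the consensus point lies in the convex hull of the particles. Hence the chain is Lebesgue--irreducible and $K$ is a small set.

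We now use two standard facts. First, an irreducible chain without an invariant probability measure, started in a small set, is in that set at time $n$ with probability tending to zero \cite[Chapter 18]{MT}. By \eqref{cesaro}, an invariant probability measure therefore exists. Second, if such a measure exists and all transition laws are mutually equivalent, then it is unique and the chain converges to it in total variation from every starting point (Doob's theorem, see \cite{KS}). Thus $\PP(\m_n\in\mathcal U)$ converges, and \eqref{cesaro} bounds its limit from below.
\end{proof}

\subsection{The selected minimizer}

In this subsection $\beta\le\beta_0$, and $s$ again has its original value.

\begin{corollary}\label{cor:sparse}
Let Assumption \ref{asA} hold with $\nu=0$ at a global minimizer $x_*$ with $|x_*|_0\le k$. Assume \eqref{window}, $\kappa\le\kappa_0$ and $\alpha\ge(d\delta)^{-2}\log N$. Then $x_*$ is the unique sparsest global minimizer, and (i) and (ii) of Theorem \ref{thm:main} hold with $\mathcal U=\{x:|x-x_*|\le Cd\delta\}$.
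\end{corollary}

\begin{proof}
Here $\cR\le2d^2\delta^2$. Any other minimizer $x$ has $[x-x_*]_s\le0$. By the Cauchy--Schwarz inequality $|x-x_*|_0\ge s$, so $|x|_0\ge s-k>k$.
\end{proof}

\begin{corollary}\label{cor:poly}
Let Assumption \ref{asB} hold, let $x_*\ne0$ be any minimizer, and let $\kappa=1-\eps\in(0,1)$. Choose
\[
\delta=\frac{\eps|x_*|_1}d,\qquad N=\big\lceil(3d/\eps)^{C_0}\big\rceil,\qquad\alpha\ge\frac{\log N}{\eps^2|x_*|_1^2},
\]
and suppose that $s\ge C_0\log N$. Then (i) and (ii) of Theorem \ref{thm:main} hold with $q=N^{-c_0}$ and with $\mathcal U$ the set of $x$ such that
\[
f(x)-\underline f\le C\eps|x_*|_1^2,\qquad|x|_1\le C\sqrt{\log N}\,|x_*|_1,\qquad|x-x_*|^2\le C\Big(\eps+\frac{\log N}s\Big)|x_*|_1^2.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main}(B) with $k=1$. Since $\cR\le3\eps|x_*|_1^2$, we get the first bound and $|x-x_*|_1^2\le C|x_*|_1^2\log N$, which gives the second. For the third, use $\nabla f(x_*)=0$ in Assumption \ref{asB} to obtain $|x-x_*|^2\le\mu^{-1}(f(x)-\underline f)+|x-x_*|_1^2/s$.
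\end{proof}

For example, take $f(x)=|A(x-x_*)|^2$ with $A$ as in Remark \ref{rem:examples}(a), $\log^2d\lesssim p\le d$ and $\eps=1/d$. With high probability,
\[
|\m_{n_*}-x_*|^2\lesssim\frac{|x_*|_0\log^2d}p\,|x_*|^2.
\]
The number $N(n_*+1)$ of evaluations is polynomial in $d$ and $\log(1+R/\delta)$, whatever the sparsity of $x_*$.

\begin{remark}\label{rem:ingredients}
This example needs all three features of the model.

If $\delta=0$, a swarm started at the origin never moves. If $\kappa=1$, translating the initial positions by a vector of $\ker A$ translates the whole trajectory, so no point is selected independently of the initial data.

Finally, replace $D(z)$ by $|z|I_d$ or by $0$, and start at the origin. Let $\Pi$ be the orthogonal projection onto $\ker A$. The law of $\m_n$ is then invariant under the reflection $I_d-2\Pi$, so $\PP(|\m_n-x_*|\ge|\Pi x_*|)\ge1/2$ for all $n$ and $N$. For Gaussian $A$, the mean of $|\Pi x_*|^2$ is $(1-p/d)|x_*|^2$. This is the familiar obstruction for rotation--invariant algorithms \cite{Ng}.
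\end{remark}

\subsection{A lower bound on the number of particles}

\begin{theorem}\label{thm:lower}
There is $C=C(h)$ with the following property. Let $f$ be any Borel function, and let $\alpha=\infty$, $\kappa\in(0,1)$ and $\beta\le h/8$. Let $x\in\RR^d$, $\eta\ge d\delta$, $n_1\ge1$ and
\[
n_2\ge C\Big(n_1\log N+\log\Big(2+\frac{R+|x|_1}{\beta\delta}\Big)\Big).
\]
If $\PP(|\m_l-x|_1\le\eta\text{ for all }n_1\le l\le n_2)\ge1/2$, then
\[
N\ge\frac1{40}\prod_{j=1}^d\Big(1+\frac{(1-\kappa)|x_j|}{C\eta}\Big).
\]
\end{theorem}

\begin{proof}
Use Section \ref{sec:useful} with $s=1$, so that $\theta_{l+1}\le r_1\theta_l+\sqrt2\,(d\delta+|\m_l-\mb_l|_1)$. By \eqref{scheme}, the quantity $d\delta+\EE\max_i|X^i_l|_1$ grows by a factor at most $2N$ per step. Hence, with probability at least $7/8$,
\[
\Xi:=\theta_0+|x|_1+\sum_{l<n_1}|\m_l|_1\le C(2N)^{n_1}\Big(d\delta+\frac{R+|x|_1}\beta\Big).
\]
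The condition on $n_2$ then gives $r_1^{n_2-n_1}\Xi\le\eta$. Next, by \eqref{moments} with $t=1$, with probability at least $7/8$ all particles satisfy $\prod_j(1+|\hY^i_{n_2,j}|)\le8\sqrt e\,N$.

Fix an outcome in these two events and in the event of the statement. For $l<n_1$ we have $|\m_l-\mb_l|_1\le\Xi$. For $n_1\le l\le n_2$ we have $|\mb_l-x|_1\le\eta+(1-h)^{l-n_1}\Xi$. Summing the recursion for $\theta_l$ gives $\theta_{n_2}\le C\eta$, where we may take $C\ge3$.

Since $\alpha=\infty$, there is a particle with $X^i_{n_2}=\m_{n_2}$. For this particle,
\[
\eps x=Y^i_{n_2}+\zeta,\qquad\zeta=\kappa(\mb_{n_2}-x)-(\m_{n_2}-x),\qquad|\zeta|_1\le3\eta.
\]
Therefore
\[
\prod_j\Big(1+\frac{\eps|x_j|}{C\eta}\Big)\le e^{|\zeta|_1/(C\eta)}\prod_j\big(1+|\hY^i_{n_2,j}|\big)\le8e^{3/2}N\le40N.\qedhere
\]
\end{proof}

To compare the two bounds, fix $\kappa\le\kappa_0$, let $x_*$ have $k$ nonzero entries equal to $\pm1$, and let $\delta\le d^{-3}$ be small. For the objectives of Corollary \ref{cor:sparse}, Theorem \ref{thm:main} gives $\ell^1$ accuracy better than $\delta^{1/4}$ with $\log N=O(k\log(1/\delta))$. By Theorem \ref{thm:lower}, maintaining this accuracy requires $\log N\ge\frac k8\log(1/\delta)$. Theorem \ref{thm:lower} also shows that, for fixed $\kappa$ and $\eta\ge d\delta$, holding the point $(1,\dots,1)$ requires a number of particles exponential in $d$, even for a convex quadratic.

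\section{On the mean--field invariant measure}\label{sec:invariant}

For least squares, the equilibrium of \eqref{mf} shows the same preference. No smallness condition and no restricted convexity are needed here.

\begin{theorem}\label{thm:mf}
Let $f(x)=|Ax-y|^2$, where $A\in\RR^{p\times d}$ has rank $p<d$. For all $\lambda,\sigma,\delta,\alpha\in(0,\infty)$ and $\kappa\in(0,1)$, equation \eqref{mf} has exactly one invariant probability measure $\rho^\alpha_*$ with finite first moment. The limit $\m^\delta=\lim_{\alpha\to\infty}\m_\alpha(\rho^\alpha_*)$ exists and belongs to $\cM=\{x:Ax=y\}$. If $|\cdot|_0$ has a unique minimizer $x_*$ on $\cM$, then
\[
|\m^\delta-x_*|\le\frac{C\delta}{1-\kappa}\qquad\text{for }\delta\le1-\kappa,
\]
where $C$ depends only on $A$, $y$ and $\lambda/\sigma^2$.
\end{theorem}

\begin{proof}
\textit{Step 1. (Existence and uniqueness.)} Let $\vartheta=2+2\lambda/\sigma^2$ and
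\[
\psi(t)=(1+|t|)^{-\vartheta}\exp\Big(-\frac{\vartheta-2}{1+|t|}\Big),\qquad\varrho(z)\propto\prod_{j=1}^d\psi(z_j/\delta).
\]
The probability density $\varrho$ has a finite first moment, and $\log\varrho$ is Lipschitz. If the consensus point in \eqref{mf} is frozen at $m$, the coordinates become independent non--degenerate scalar diffusions. Their speed measures show that the unique invariant density is $\varrho(\cdot-\kappa m)$. Invariant measures of \eqref{mf} thus correspond to solutions of
\[
\eps m=\zeta_\alpha(y-\kappa Am),\qquad\zeta_\alpha(b)=\frac{\int z\,e^{-\alpha|Az-b|^2}\varrho(z)\,\rd z}{\int e^{-\alpha|Az-b|^2}\varrho(z)\,\rd z}.
\]
Equivalently, $m=\zeta_\alpha(b)/\eps$, where $b\in\RR^p$ solves
\begin{equation}\label{fixed}
\eps b+\kappa A\zeta_\alpha(b)=\eps y.
\end{equation}
The Jacobian of $A\zeta_\alpha$ is $2\alpha$ times a covariance matrix. The left--hand side of \eqref{fixed} is therefore strictly monotone, so there is at most one solution.

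Integration by parts shows that $2\alpha A^\top(A\zeta_\alpha(b)-b)$ is an average of $\nabla\log\varrho$. Hence $A\zeta_\alpha(b)-b=O(1/\alpha)$, uniformly in $b$. Write \eqref{fixed} as $b=\eps y-\kappa(A\zeta_\alpha(b)-b)$. Brouwer's theorem gives a solution $b_\alpha$, and $b_\alpha\to\eps y$ as $\alpha\to\infty$.

\textit{Step 2. (The limit $\alpha\to\infty$.)} Let $A^+$ be a right inverse of $A$. In $\zeta_\alpha(b_\alpha)$, substitute $z=A^+(b_\alpha+t/\sqrt\alpha)+z'$ with $t\in\RR^p$ and $z'\in\ker A$. For $\alpha\ge1$, the Lipschitz bound on $\log\varrho$ shows that $\varrho(z)$ and $\varrho(\eps A^+y+z')$ differ by a factor at most $e^{C'(1+|t|)}$, with $C'$ independent of $\alpha$. In particular, $(1+|z'|)\varrho(\eps A^+y+z')$ is integrable on $\ker A$. Dominated convergence now gives
\[
\m^\delta=\frac{\int_\cM x\,\Psi(x)\,\rd x}{\int_\cM\Psi(x)\,\rd x}\in\cM,\qquad\Psi(x)=\prod_j\psi(x_j/\eta),\qquad\eta=\delta/\eps,
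\]
where $\rd x$ is Lebesgue measure on the affine space $\cM$.

\textit{Step 3. (Concentration.)} Let $\eta\le1$ and $k=|x_*|_0$. Integrating over $|x-x_*|\le\eta$, we get $\int_\cM\Psi\,\rd x\ge c\,\eta^{\vartheta k+d-p}$.

Call a set $J$ of $d-p$ indices a \textit{basis} if the coordinates $(x_l)_{l\in J}$ parametrize $\cM$. For such a $J$, let $v^J\in\cM$ be the point that vanishes on $J$. Then
\[
x_j=v^J_j+\sum_{l\in J}c^J_{jl}x_l\qquad(x\in\cM,\ j\notin J),
\]
with coefficients depending only on $A$. Given $x\in\cM$, choose a basis $J$ that minimizes $|x_J|_1$. If $c^J_{jl}\ne0$, exchanging $l$ for $j$ produces another basis, so $|x_l|\le|x_j|$. It follows that $|v^J_j|\le C|x_j|$ for all $j\notin J$. Consequently,
\[
\Psi(x)\le C\eta^{\vartheta|v^J|_0}\prod_{l\in J}\psi(x_l/\eta),\qquad|x-x_*|\le|v^J-x_*|+C|x_J|_1.
\]
Since $\vartheta>2$, we may integrate in $x_J$ and sum over the finitely many bases:
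\[
\int_\cM|x-x_*|\,\Psi(x)\,\rd x\le C\sum_J\eta^{\vartheta|v^J|_0+d-p}\big(|v^J-x_*|+\eta\big).
\]
For each $J$, either $v^J=x_*$ or $|v^J|_0\ge k+1$. Every term is thus at most $C\eta^{\vartheta k+d-p+1}$, and $|\m^\delta-x_*|\le C\eta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of main findings}

For a fixed time step and small noise strength, the implemented rescaled CBO acts as a sparse recovery method.
\begin{itemize}
\item Under restricted quadratic growth, with small $\kappa$ and $N$ as in \eqref{window}, it finds the sparsest global minimizer from any initial positions.
\item For convex objectives satisfying Assumption \ref{asB}, it finds an approximate minimizer of nearly minimal $\ell^1$ norm at polynomial cost.
\item At zero temperature and fixed $\kappa$, the number of particles must grow exponentially with the number of significant coordinates of the limit.
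\end{itemize}

\subsection{Future research directions}

\begin{itemize}
\item The threshold $\beta_0$ depends on $h$, so Theorem \ref{thm:main} does not pass to the limit $\Delta t\to0$ at fixed $\sigma$. Likewise, Theorem \ref{thm:mf} identifies the mean--field equilibrium but does not assert convergence to it.
\item Our exponent $C_0$ is large, at least of order $\beta^{-2}$. It remains to be seen how much of the effect survives at practical swarm sizes.
\item Corollary \ref{cor:poly} leaves a squared error of order $|x_*|_1^2\log N/s$, which Corollary \ref{cor:sparse} removes at a cost exponential in $k$. We do not know whether polynomially many particles suffice to remove it.
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{ANW} A. Agarwal, S. Negahban, M. J. Wainwright, \textit{Fast global convergence of gradient methods for high-dimensional statistical recovery}, Ann. Statist. 40 (2012).

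\bibitem{BCDD} A. R. Barron, A. Cohen, W. Dahmen, R. A. DeVore, \textit{Approximation and learning by greedy algorithms}, Ann. Statist. 36 (2008).

\bibitem{BDP} P. Bianchi, R.-A. Dragomir, V. Priser, \textit{Consensus-based optimization beyond finite-time analysis}, arXiv:2509.12907.

\bibitem{BRV} S. Bonandin, K. Riedl, S. Veneruso, \textit{Exploiting structure with anisotropic consensus-based optimization}, arXiv:2607.10205.

\bibitem{BHKR} L. Bungert, F. Hoffmann, D. Kim, T. Roith, \textit{MirrorCBO: A consensus-based optimization method in the spirit of mirror descent}, arXiv:2501.12189.

\bibitem{BRW} L. Bungert, T. Roith, P. Wacker, \textit{Polarized consensus-based dynamics for optimization and sampling}, arXiv:2211.05238.

\bibitem{CRT} E. J. Cand\`es, J. Romberg, T. Tao, \textit{Stable signal recovery from incomplete and inaccurate measurements}, Comm. Pure Appl. Math. 59 (2006).

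\bibitem{CCTT} J. A. Carrillo, Y.-P. Choi, C. Totzeck, O. Tse, \textit{An analytical framework for consensus-based global optimization method}, Math. Models Methods Appl. Sci. 28 (2018).

\bibitem{CJLZ} J. A. Carrillo, S. Jin, L. Li, Y. Zhu, \textit{A consensus-based global optimization method for high dimensional machine learning problems}, ESAIM Control Optim. Calc. Var. 27 (2021).

\bibitem{DT} A. Dalalyan, A. B. Tsybakov, \textit{Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity}, Mach. Learn. 72 (2008).

\bibitem{FR} C. Fiedler, T. Roith, \textit{Consensus-based optimization for linearly separable functions}, arXiv:2609.01317.

\bibitem{FHKM} M. Fornasier, H. Huang, J. Klemenc, G. Malaspina, \textit{From consensus-based optimization to evolution strategies: proof of global convergence}, arXiv:2602.11677.

\bibitem{FKR} M. Fornasier, T. Klock, K. Riedl, \textit{Consensus-based optimization methods converge globally}, SIAM J. Optim. 34 (2024).

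\bibitem{FS} M. Fornasier, L. Sun, \textit{A PDE framework of consensus-based optimization for objectives with multiple global minimizers}, arXiv:2403.06662.

\bibitem{HWLM} J. Z. HaoChen, C. Wei, J. D. Lee, T. Ma, \textit{Shape matters: understanding the implicit bias of the noise covariance}, arXiv:2006.08680.

\bibitem{HK} H. Huang, H. Kouhkouh, \textit{Self-interacting CBO: existence, uniqueness, and long-time convergence}, Appl. Math. Lett. 161 (2025).

\bibitem{HKS} H. Huang, H. Kouhkouh, L. Sun, \textit{Faithful global convergence for the rescaled Consensus-Based Optimization}, arXiv:2503.08578.

\bibitem{KS} A. Kulik, M. Scheutzow, \textit{A coupling approach to Doob's theorem}, Rend. Lincei Mat. Appl. 26 (2015).

\bibitem{MT} S. Meyn, R. L. Tweedie, \textit{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.

\bibitem{Ng} A. Y. Ng, \textit{Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance}, Proc. ICML, 2004.

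\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse, S. Martin, \textit{A consensus-based model for global optimization and its mean-field limit}, Math. Models Methods Appl. Sci. 27 (2017).

\bibitem{Pisier} G. Pisier, \textit{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique, 1980--1981.

\bibitem{RWY} G. Raskutti, M. J. Wainwright, B. Yu, \textit{Restricted eigenvalue properties for correlated Gaussian designs}, J. Mach. Learn. Res. 11 (2010).

\bibitem{Riedl} K. Riedl, \textit{Leveraging memory effects and gradient information in consensus-based optimisation: on global convergence in mean-field law}, European J. Appl. Math. 35 (2024).

\bibitem{XL} S. Xie, Z. Li, \textit{Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization}, Proc. ICML, 2024.

\end{thebibliography}

\end{document}
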